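# Finite-Data Ellipsoids for Output-Feedback Control: How Many States Does a Robust Certificate Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The D2PC framework of Balim, Carron, Zeilinger and Köhler certifies an output-feedback controller over an ellipsoid of state-space models. It leaves open how to make that ellipsoid valid for finite data. We determine, up to an absolute constant, the model order at which this becomes possible without exponentially much data. We consider single-input single-output Gaussian plants of large order $n$ whose Kalman predictor has poles and impulse response decaying at a known rate $\rho$, and we write $\kappa=1/(1-\rho)$.

Suppose the ellipsoid has coverage at least $0.9$ over this class and its models have at most $n\kappa/(600\log(e\kappa))$ states. Then, for every plant in the class, the matrix inequality of D2PC is feasible with probability $1/2$ only if the signal energy is exponential in $n$. This holds for every affine parameterization, estimator and input design. Conversely, with $O(n\kappa/\log(e\kappa))$ states, a number of short experiments independent of $n$ yields a valid ellipsoid. On it, the same inequality certifies every stabilizing controller of bounded closed-loop gain at nearly its true cost. If only a common quadratic Lyapunov function is required, $O(n\log(e\kappa))$ states suffice, whereas $n$ states still need exponential energy when $\rho>\sqrt3/2$. The constants in the constructions are too large for practical use.

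**Keywords:** identification for control; robust control; finite-sample confidence sets; sample complexity; overparameterization

## 1 Introduction

Indirect data-driven control identifies a model, bounds its error, and designs a controller that tolerates this error. The data to predictive control (D2PC) framework [1] does so for stochastic systems with output measurements. Its guarantees assume that the true parameters lie in a known ellipsoid [1, Asm. 1]. That ellipsoid comes from an asymptotic approximation, and [1] names a rigorous finite-data version as an open issue.

Coverage alone can be obtained by enlarging the ellipsoid. The difficulty is to keep the robust design feasible. We show that this depends on the number of model states, and that the true order can be far too small.

**Finite-data uncertainty quantification:** Asymptotic ellipsoids can be unreliable [2], and valid confidence sets must be large near unidentifiable models [3]. Finite-sample bounds are available for linear regression, including identification from state measurements [4]. With output measurements, controllers can be certified against a norm bound on the transfer-function error [5], and stabilization can have a sample complexity independent of the plant order [6]. The latter results do not produce an ellipsoid that contains an exact realization of the plant, which is what [1] requires.

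**Lower bounds for learning-based control:** Exponential lower bounds are known for particular families of fully observed plants that are hard to identify or to stabilize jointly [7, 8]. With output measurements, there are superpolynomial bounds for estimating real poles [9] and local minimax bounds for learning LQG controllers [10]. The bounds below concern certification. They hold at every plant of the class, including plants that are easy to control, and the user may choose the state coordinates after seeing the data.

*Contribution:* Let $N$ be the model order, $\kappa=1/(1-\rho)$ and $\mathcal L=\log(e\kappa)$. For the class of scalar plants defined in Section 2 and for large $n$, we prove the following.

| Certificate | Exponential energy is necessary | Data independent of $n$ suffice |
|---|---|---|
| Multiplier inequality [1, Thm. 1] | $N\le n\kappa/(600\mathcal L)$ | $N=O(n\kappa/\mathcal L)$ |
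| Common Lyapunov function [1, Asm. 2] | $N=n$, if $\rho>\sqrt3/2$ | $N=O(n\mathcal L)$ |

The first row is tight up to an absolute constant. The second row shows that its nearly linear growth in $\kappa$ is caused by the multiplier. The paper is organized as follows:

- Section 2 defines the plants, the ellipsoids and the certificates.
- Section 3 constructs plants that the data cannot distinguish.
- Section 4 proves the two lower bounds (Theorems 1 and 2).
- Section 5 builds affine families of matrices with selectable spectra.
- Section 6 uses them to prove the two upper bounds (Theorem 3).
- Section 7 evaluates the lower bounds on an example, and Section 8 concludes.

The origins of the techniques are discussed at the end of Sections 3–6.

*Notation:* The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|\eta\|_X^2=\eta^*X\eta$. A contraction has operator norm at most one. Standard basis vectors are $\mathbf e_r$, and $V^\dagger$ is the pseudoinverse. The variable $z$ is the unit delay. The norms $\|\Phi\|_2$ and $\|\Phi\|_\infty$ are taken on the unit circle.

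## 2 Problem Setup

A *plant* is a minimal system with $n$ states and scalar input and output,
$$x_{t+1}=A_\star x_t+B_\star u_t+w_t,\qquad y_t=C_\star x_t+v_t. \tag{1}$$
The noises are independent, white and Gaussian with positive definite covariances. As in [10], $x_0$ is an independent zero-mean Gaussian vector whose covariance is the stationary error covariance of the Kalman predictor.

With all signals zero before time $0$, the innovations $\nu_t$ satisfy $a(z)y=b(z)u+c(z)\nu$. Here $a=\det(I-zA_\star)$, the transfer function is $b/a$, and $c=\prod_{j=1}^n(1-\lambda_jz)$, where the $\lambda_j$ are the predictor poles. With $\phi_t=(y_t,u_t)^\top$, this reads
$$y_t=\sum_{j=1}^tp_j^\top\phi_{t-j}+\nu_t,\qquad p(z)=\sum_{j\ge1}p_jz^j=\Big(1-\frac ac,\ \frac bc\Big)^\top. \tag{2}$$

**Definition 1.** For $\rho\in(0,1)$ and $M>0$, the class $\mathcal S_n(\rho,M)$ consists of the plants with unit innovation variance, $\max_j|\lambda_j|\le\rho$ and $\sup_j\rho^{-j}\|p_j\|<M$.

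These plants may be unstable. An *experiment* collects a fixed finite number of samples in one or several independent runs. The inputs may be any causal, possibly randomized, functions of earlier data. The *energy* of the experiment is $\mathcal E=\mathbb E\sum_t\|\phi_t\|^2$, summed over all runs. For signals of bounded power, it is at most proportional to the number of samples.

An *uncertain model* of order $N$ consists of an output matrix $C$, covariance bounds $\hat Q,\hat R\succ0$, and an ellipsoid
$$[A(\vartheta),B(\vartheta)]=[\hat A,\hat B]+E\sum_{i=1}^q\vartheta_iJ_i,\qquad \vartheta\in\mathbb R^q,\quad\|\vartheta\|\le1. \tag{3}$$
This is the model of [1] after normalizing the parameter. The number $q$ is unrestricted.

A *controller* is a system $x^{\rm c}_{t+1}=A_{\rm c}x^{\rm c}_t+Ly_t$, $u_t=Kx_t^{\rm c}$ of order at most $N$. Its transfer function is $b_K/a_K$, where $a_K=\det(I-zA_{\rm c})$. The closed loop has the matrix
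$$\mathcal A(\vartheta)=\begin{bmatrix}A(\vartheta)&B(\vartheta)K\\LC&A_{\rm c}\end{bmatrix}=\hat{\mathcal A}+\mathcal B_{\rm p}\sum_i\vartheta_i\mathcal C_i, \tag{4}$$
with $\mathcal B_{\rm p}=[E^\top,0]^\top$ and $\mathcal C_i=J_i\,\mathrm{diag}(I,K)$. Put $\mathcal B_{\rm d}=\mathrm{diag}(E\hat Q^{1/2},L\hat R^{1/2})$ and $\mathcal C_\epsilon=\mathrm{diag}(C,K)$.

A *multiplier certificate* is a pair $\mathcal X,\Lambda\succ0$ such that, for all $(\eta,\mu_1,\dots,\mu_q)\ne0$,
$$\Big\|\hat{\mathcal A}^\top\eta+\sum_i\mathcal C_i^\top\mu_i\Big\|_{\mathcal X}^2+\|\mathcal B_{\rm d}^\top\eta\|^2+\|\mathcal B_{\rm p}^\top\eta\|_\Lambda^2<\|\eta\|_{\mathcal X}^2+\sum_i\|\mu_i\|_\Lambda^2. \tag{5}$$
This is the matrix inequality of [1, Thm. 1], written as a quadratic form. Setting $\mu_i=\vartheta_i\mathcal B_{\rm p}^\top\eta$ gives
$$\mathcal A(\vartheta)\mathcal X\mathcal A(\vartheta)^\top+\mathcal B_{\rm d}\mathcal B_{\rm d}^\top\prec\mathcal X\qquad\text{for all }\|\vartheta\|\le1. \tag{6}$$
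A *Lyapunov certificate* is a matrix $\mathcal X\succ0$ satisfying (6). One exists exactly when the common Lyapunov function of [1, Asm. 2] exists. Either certificate bounds the squared $\mathcal H_2$-norm by its *cost bound* $\mathrm{tr}(\mathcal C_\epsilon\mathcal X\mathcal C_\epsilon^\top)$.

**Definition 2.** A *rule* of order $N$ is a measurable map from the data of an experiment to uncertain models of order $N$. It is *valid at level $\delta$* if, for every plant in $\mathcal S_n(\rho,M)$, with probability at least $\delta$ some member of (3) has the transfer function $b/a$.

Validity asks for less than [1, Asm. 1]. Any realization of the plant is accepted, the noise covariances need not be covered, and the parameterization may depend on the data. Our constructions will cover the noise as well.

## 3 Indistinguishable Plants

In this section, we show that a valid rule must accommodate modes that leave almost no trace in the data.

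Fix a plant in $\mathcal S_n(\rho,M)$, an experiment and an integer $0\le k<n$. Let $\bar p=(1-\alpha,\beta)^\top$ be the truncation of $p$ to the lags below $n-k$. Let $\mathbb P$ and $\bar{\mathbb P}$ be the laws of the data under (2) with $p$ and $\bar p$.

A real polynomial $\bar c$ is *admissible* if $\bar c(0)=1$, $\deg\bar c\le k$, and $\bar c$ has no zeros in $|z|\le1/\rho$. An uncertain model *hides* $\bar c$ if there are $\|\vartheta\|\le1$ and a polynomial $g$ with $g(0)=1$ and $\deg g\le N-n$ such that
$$\det(I-zA(\vartheta))=\bar c\,g\,\alpha,\qquad zC\,\mathrm{adj}(I-zA(\vartheta))B(\vartheta)=\bar c\,g\,\beta. \tag{7}$$
For this $\vartheta$ and every controller,
$$\det(I-z\mathcal A(\vartheta))=\bar c\,g\,(\alpha a_K-\beta b_K). \tag{8}$$

**Lemma 1.** (i) Every event $\mathcal F$ satisfies
$$|\mathbb P(\mathcal F)-\bar{\mathbb P}(\mathcal F)|\le\tfrac12\sqrt{\mathcal E}\sum_{j\ge n-k}\|p_j\|\le\tfrac12M\kappa\rho^{n-k}\sqrt{\mathcal E}.$$
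(ii) If a rule is valid at level $\delta$, its output hides each admissible $\bar c$ with $\bar{\mathbb P}$-probability at least $\delta$.

*Proof.* (i) The chain rule for relative entropy and Young's convolution inequality give
$$\mathrm{KL}(\mathbb P\|\bar{\mathbb P})=\tfrac12\mathbb E\sum_t\Big(\sum_{j\ge n-k}p_j^\top\phi_{t-j}\Big)^2\le\tfrac12\mathcal E\Big(\sum_{j\ge n-k}\|p_j\|\Big)^2.$$
Pinsker's inequality gives the claim.

(ii) We first realize $\bar a=\bar c\alpha$, $\bar b_\tau=\bar c\beta+\tau z^n$ and $\bar c$ as a plant. Take the observer canonical form of order $n$ for $\bar b_\tau/\bar a$. In this form,
$$C_\star(I-zA_\star)^{-1}=\mathbf z^\top/\bar a,\qquad\mathbf z=(1,z,\dots,z^{n-1})^\top.$$
For small $R>0$, the trigonometric polynomial $|\bar c|^2-R|\bar a|^2$ is positive and has degree less than $n$. Subtracting a small constant and applying the Fejér–Riesz theorem writes it as $\mathbf z^*Q\mathbf z$ with a real $Q\succ0$. Use $Q$ and $R$ as the noise covariances. By uniqueness of the spectral factor, the predictor polynomial is $\bar c$ and the innovation variance is one.

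For all small $\tau\ne0$, the polynomials $\bar a$ and $\bar b_\tau$ are coprime and $\deg\bar b_\tau=n$. The realization is therefore minimal. Its predictor is $\bar p+(0,\tau z^n/\bar c)^\top$. The coefficients of $1/\bar c$ are $O(\rho^j)$, so this plant lies in $\mathcal S_n(\rho,M)$ for small $\tau$.

Let $\tau\to0$ along a sequence. The densities of the data converge pointwise, so their laws converge to $\bar{\mathbb P}$ in total variation. By validity and the reverse Fatou lemma, with $\bar{\mathbb P}$-probability at least $\delta$ the model contains the transfer function $\bar b_\tau/\bar a$ for infinitely many of these $\tau$.

For each such $\tau$, coprimality shows that the left-hand sides of (7) equal $g_\tau\bar a$ and $g_\tau\bar b_\tau$ at some $\vartheta_\tau$, with $\deg g_\tau\le N-n$. A subsequence of $\vartheta_\tau$ converges. Since $\bar a$ is fixed, $g_\tau$ converges along it, and the limit satisfies (7). ∎

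*Discussion:* Transferring coverage to an unidentifiable limit is the argument of [3]. The change of measure is standard, see [7, 8].

## 4 Lower Bounds

By (8), a valid ellipsoid must contain many different closed-loop spectra. We now bound how many spectra a certified ellipsoid can contain.

### 4.1 Multiplier Certificates

The next bound does not depend on the number of uncertain parameters.

**Lemma 2.** Suppose (5) holds and $\mathcal A(\vartheta)$ has size $D$. Let $h,m,\ell\ge1$ be integers, $\varrho\in(0,1)$ and $s=\sum_{t=0}^{\ell-1}\varrho^{2t}$. Draw $\omega_1,\dots,\omega_m$ independently and uniformly from $[0,2\pi)$. Consider the event that some $\mathcal A(\vartheta)$ with $\|\vartheta\|\le1$ has each $\varrho e^{\mathrm i\omega_j}$ as an eigenvalue of algebraic multiplicity at least $h$. Its probability is at most
$$m\ell\Big(\frac D{hs}\Big)^m. \tag{9}$$

*Proof.* Change coordinates so that $\mathcal X=I$. Consider families $f=(f_w)$ of vectors in $\mathbb C^D$, indexed by the finite words $w$ in the letters $1,\dots,q$, with $\|f\|^2=\sum_w\|f_w\|^2<\infty$. Define
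$$(\mathbf Af)_\emptyset=\hat{\mathcal A}f_\emptyset,\qquad(\mathbf Af)_{iw}=\hat{\mathcal A}f_{iw}+\mathcal B_{\rm p}\mathcal C_if_w.$$
The adjoint is $(\mathbf A^*f)_w=\hat{\mathcal A}^\top f_w+\sum_i\mathcal C_i^\top\mathcal B_{\rm p}^\top f_{iw}$. Apply (5), which extends to complex vectors, with $\eta=f_w$ and $\mu_i=\mathcal B_{\rm p}^\top f_{iw}$. After summing over $w$, every $\Lambda$-term on the right also occurs on the left. Hence $\mathbf A$ is a contraction.

For finitely supported $f$, put $f(\vartheta)=\sum_wf_w\vartheta^w$, where $\vartheta^w$ is the product of the coordinates listed in $w$. Then $(\mathbf Af)(\vartheta)=\mathcal A(\vartheta)f(\vartheta)$. Since $\sum_{|w|=j}|\vartheta^w|^2=\|\vartheta\|^{2j}\le1$, the Cauchy–Schwarz inequality gives
$$\|f(\vartheta)\|^2\le(1+\deg f)\|f\|^2. \tag{10}$$

The same statements hold for coefficients in $(\mathbb C^{D\times D})^{\otimes m}$ with the Frobenius norm, when $\mathbf A$ acts by left multiplication on one factor. Start from the constant $I^{\otimes m}$ and apply $\mathbf A$ exactly $t_j$ times to the $j$-th factor. This gives a family $f_{\mathbf t}$ of degree at most $|\mathbf t|=\sum_jt_j$ with
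$$f_{\mathbf t}(\vartheta)=\bigotimes_{j=1}^m\mathcal A(\vartheta)^{t_j},\qquad\|f_{\mathbf t}\|^2\le D^m.$$
Define
$$f^\omega=\sum_{\mathbf t\in\{0,\dots,\ell-1\}^m}\varrho^{|\mathbf t|}e^{-\mathrm i\mathbf t^\top\omega}f_{\mathbf t}.$$
Orthogonality of the exponentials gives $\mathbb E\|f^\omega\|^2\le(sD)^m$.

The value $f^\omega(\vartheta)$ is the tensor product of the matrices $\sum_{t<\ell}(\varrho e^{-\mathrm i\omega_j}\mathcal A(\vartheta))^t$. On the event in the lemma, each of them has the eigenvalue $s$ with multiplicity at least $h$, and hence squared Frobenius norm at least $hs^2$. By (10), the event implies $(hs^2)^m\le m\ell\|f^\omega\|^2$. Markov's inequality gives (9). ∎

**Theorem 1.** Let $n\ge8\mathcal L$ and $N\le n\kappa/(600\mathcal L)$. Consider any experiment and any rule of order $N$ that is valid at level $\delta$. For every plant in $\mathcal S_n(\rho,M)$,
$$\mathbb P(\text{some controller has a multiplier certificate})\le1.4(1-\delta)+\tfrac12M\kappa\rho^{n/2}\sqrt{\mathcal E}.$$
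In particular, if $\delta\ge0.9$ and this probability is at least $1/2$, then $\mathcal E\ge\rho^{-n}/(2M^2\kappa^2)$.

*Proof.* Take $\ell=\lceil\kappa\rceil$, $m=\lceil\mathcal L\rceil$, $h=\lfloor n/(4m)\rfloor$ and $k=2mh$. Then $h\ge n/(16\mathcal L)$ and $k\le n/2$. Since $\sum_{t<\ell}\rho^{2t}\ge(1-e^{-2})\kappa/2$, we can choose $\varrho<\rho$ with $s\ge0.43\kappa$. As $D\le2N$,
$$\frac D{hs}\le\frac{32}{0.43\cdot600}<e^{-2}.$$
Thus (9) is at most $(me^{-m})(\ell e^{-m})\le2e^{-2}$.

The polynomials
$$\bar c_\omega(z)=\prod_{j=1}^m(1-\varrho e^{\mathrm i\omega_j}z)^h(1-\varrho e^{-\mathrm i\omega_j}z)^h$$
are admissible. Let $\mathcal F$ be the event that some controller has a multiplier certificate. On $\mathcal F$, equation (8) and Lemma 2 show that the model hides $\bar c_\omega$ for at most a fraction $2e^{-2}$ of all $\omega$. Averaging Lemma 1(ii) over $\omega$ gives
$$\delta\le2e^{-2}\,\bar{\mathbb P}(\mathcal F)+1-\bar{\mathbb P}(\mathcal F).$$
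Hence $\bar{\mathbb P}(\mathcal F)\le1.4(1-\delta)$, and Lemma 1(i) completes the proof. ∎

### 4.2 Lyapunov Certificates

Theorem 1 reaches the true order only for $\rho$ very close to one, and it concerns one family of multipliers. At the true order, a second argument covers more values of $\rho$ and every test that produces a common quadratic Lyapunov function.

**Theorem 2.** Let $k<n$ be even and suppose that $\bar\rho=k\rho/n$ satisfies
$$\gamma_0:=2\bar\rho^2-1-4/n>\sqrt{1-\bar\rho^2}. \tag{11}$$
Consider any experiment and any rule of order $n$ that is valid at level $\delta$. For every plant in $\mathcal S_n(\rho,M)$,
$$\mathbb P(\text{some controller has a Lyapunov certificate})\le3(1-\delta)+\tfrac12\sqrt{\mathcal E}\sum_{j\ge n-k}\|p_j\|.$$
If $\rho>\sqrt3/2$ and $0<c_0<1-\sqrt3/(2\rho)$, then for large $n$ one can choose $k$ so that the last term is at most $\frac12M\kappa\rho^{c_0n}\sqrt{\mathcal E}$.

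*Proof.* Choose $\varrho<\rho$ such that (11) still holds with $\bar\rho=k\varrho/n$, and use this value below. By Lemma 1, it suffices to show that no model with a Lyapunov certificate hides all three polynomials
$$\bar c_\pm=(1\mp\varrho z)^k,\qquad\bar c_0=(1-\varrho^2z^2)^{k/2}.$$
Suppose that one does, at the parameters $\vartheta_\pm$ and $\vartheta_0$. Since $N=n$, we have $g=1$ in (8).

Write $\mathcal X^{-1}=\mathcal R^\top\mathcal R$ with $\mathcal R$ upper triangular. By (6),
$$\mathcal R\mathcal A(\vartheta)\mathcal R^{-1}=\begin{bmatrix}X(\vartheta)&Y(\vartheta)\\Z_1&Z_2\end{bmatrix}$$
is a contraction, where $X(\vartheta)$ has size $n$. The lower block row does not depend on $\vartheta$, and $Z_1=\mathcal R_{22}LC\mathcal R_{11}^{-1}$ has rank at most one. In particular, $|\mathrm{tr}(Y(\vartheta)Z_1)|\le1$.

Put $\overline{\rm tr}=\mathrm{tr}/n$, $X_\pm=X(\vartheta_\pm)$, $X_0=X(\vartheta_0)$ and $\mu=\overline{\rm tr}\,X_0$. By (8), the traces of the three closed-loop matrices differ from that at $\vartheta_0$ by $\pm k\varrho$, and the traces of their squares coincide. Therefore
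$$\overline{\rm tr}\,X_\pm=\mu\pm\bar\rho,\qquad\overline{\rm tr}\,X_0^2\ge\overline{\rm tr}\,X_\pm^2-4/n.$$
A real contraction $X$ with symmetric part $H$ satisfies
$$2(\overline{\rm tr}\,X)^2-1\le2\,\overline{\rm tr}\,H^2-\overline{\rm tr}\,X^\top X=\overline{\rm tr}\,X^2\le\overline{\rm tr}\,H^2.$$
From now on, let $H$ be the symmetric part of $X_0$. Since $\bar\rho>1/4$, we obtain
$$\gamma:=\overline{\rm tr}(HX_0)=\overline{\rm tr}\,H^2\ge2(\bar\rho+|\mu|)^2-1-4/n\ge\gamma_0+|\mu|. \tag{12}$$

Write $\overline{\rm tr}\,X(\vartheta)=m_1+v_1^\top\vartheta$ and $\overline{\rm tr}(HX(\vartheta))=m_2+v_2^\top\vartheta$. As $I\pm H\succeq0$, we have $|\overline{\rm tr}((I\pm H)X(\vartheta))|\le1\pm\mu$ on the unit ball. This bound and the values at $\vartheta_\pm,\vartheta_0$ give
$$\|v_1\pm v_2\|\le1\pm\mu-|m_1\pm m_2|,\qquad\|v_1\|\ge\bar\rho+|\mu-m_1|,\qquad\|v_2\|\ge\gamma-m_2.$$

If $m_2\le0$, the parallelogram law yields $\bar\rho^2+\gamma^2\le1+\mu^2$.

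If $m_2>0$, then $\|v_1\pm v_2\|\le(1-m_2)\pm(\mu-m_1)$. The parallelogram law yields $(\bar\rho^2+\|v_2\|^2)^{1/2}\le1-m_2$. Since $\gamma\le\|v_2\|+m_2$, the triangle inequality gives $\bar\rho^2+\gamma^2\le1$.

In both cases (12) implies $\bar\rho^2+\gamma_0^2\le1$, contradicting (11).

For the last claim, take the largest even $k\le(1-c_0)n$. Then $k\rho/n$ tends to a limit above $\sqrt3/2$, so (11) holds for large $n$. ∎

*Discussion:* Reading a scaled small-gain inequality as a contraction on noncommutative power series is known [11, 12]. To our knowledge, its use to count attainable spectra, through tensor powers at random frequencies, is new. Both theorems apply to the Fisher-information ellipsoid of [1] and to any inflation of it. In the stated ranges, such an ellipsoid either lacks the claimed coverage over the class or is rarely certifiable. Known physical structure can exclude the plants of Lemma 1, and the theorems do not apply to such smaller classes.

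## 5 State Banks with Selectable Spectra

In this section, we construct an affine matrix family that contains the predictor's modes up to an exponentially small perturbation. We round the poles to finitely many templates and then build two switches that select a template.

### 5.1 Templates

Let $S$ be the backward shift $(f_0,f_1,\dots)\mapsto(f_1,f_2,\dots)$ on square-summable complex sequences. We use two classical facts [13].

- If $\psi$ is a finite Blaschke product, then $\psi(S)$ is a co-isometry with a kernel of dimension $\deg\psi$. In particular, $\mathrm{dist}(f,\ker\psi(S))=\|\psi(S)f\|$.
- Von Neumann's inequality: $\|f(Y)\|\le\max_{|w|\le1}|f(w)|$ for every contraction $Y$ and every $f$ analytic near the closed unit disc.

**Lemma 3.** Let $\sigma\in(0,1)$, $F=\lceil4\pi/(1-\sigma)\rceil$ and $\bar r=\binom{3F-1}{F-1}\le7^F$. For all large $n$, there are Blaschke products $\psi_1,\dots,\psi_{\bar r}$ of a common degree $d\le16n$ with the following properties.

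(i) Every $n\times n$ contraction $Y$ with spectral radius at most $\sigma$ satisfies $\|\psi_r(Y)\|\le C_1e^{-c_1n}$ for some $r$. The constants $C_1,c_1>0$ depend only on $\sigma$.

(ii) The restriction of $S$ to $\ker\psi_r(S)$ is unitarily equivalent to $T_r=T_*D_r$. Here $T_*$ is a fixed contraction, and $D_r$ is a diagonal matrix of $F$-th roots of unity that is constant on consecutive groups of $2^{\bar r}$ coordinates.

*Proof.* Let $n_1$ be the least multiple of $2^{\bar r}$ with $n_1\ge4n/F$, and put $d=2Fn_1$. The index $r$ enumerates the vectors $(m_1,\dots,m_F)$ of nonnegative integers with sum $2F$. Let $\psi_r$ have a zero of multiplicity $n_1m_j$ at $\zeta_j=\sigma e^{2\pi\mathrm ij/F}$.

(i) Let $\psi_Y$ be the Blaschke product whose zeros are the eigenvalues of $Y$, and put $t=(1+\sigma)/2$. For $|w|=t$, the function
$$G_w(\zeta)=-\log\Big|\frac{w-\zeta}{1-\bar\zeta w}\Big|$$
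is positive and harmonic in $|\zeta|<t$. By the Poisson formula, there is a positive measure $\mu$ of mass $n$ on $|\zeta|=\sigma$, independent of $w$, with $-\log|\psi_Y(w)|=\int G_w\,d\mu$.

Divide this circle into $F$ equal arcs $I_j$ centered at the points $\zeta_j$. Each $I_j$ lies within $(t-\sigma)/2$ of $\zeta_j$, so Harnack's inequality gives $G_w\le3G_w(\zeta_j)$ on $I_j$. Choose $r$ with $m_j\ge F\mu(I_j)/n$ for all $j$, which is possible because the ceilings sum to at most $2F$. Then $-\log|\psi_r(w)|\ge-\frac43\log|\psi_Y(w)|$, and hence
$$\Big|\frac{\psi_r(w)}{\psi_Y(w)}\Big|\le|\psi_Y(w)|^{1/3}\le\Big(\frac{t+\sigma}{1+t\sigma}\Big)^{n/3}.$$
Since $\psi_Y(Y)=0$, von Neumann's inequality for $\zeta\mapsto(\psi_Y(w)-\psi_Y(\zeta))/(w-\zeta)$ gives
$$\|(wI-Y)^{-1}\|\le\frac2{(1-t)|\psi_Y(w)|}.$$
Cauchy's formula for $\psi_r(Y)$ on $|w|=t$ proves (i).

(ii) Let $T_*$ be a triangular matrix of $S$ on $\ker(S-\sigma I)^d$ in an orthonormal basis. Let $D_r$ list the zeros of $\psi_r$, divided by $\sigma$, with equal entries adjacent. Then $T_r$ is triangular and its eigenvalues are the zeros of $\psi_r$. Since $I-T_*^*T_*$ has rank one, $I-T_r^*T_r=\mathbf c^*\mathbf c$ for a row vector $\mathbf c$. The map $\xi\mapsto(\mathbf cT_r^i\xi)_{i\ge0}$ is an isometry that intertwines $T_r$ and $S$. Its range lies in $\ker\psi_r(S)$, and the dimensions agree. ∎

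### 5.2 Exact Realization of the Predictor Tail

Fix $\ell\ge2$ and take the templates for $\sigma=\rho^{\ell/2}$. A *ring* consists of real Euclidean spaces $X_0,\dots,X_{\ell-1}$, with $X_\ell=X_0$, and linear maps $Z_i(\theta):X_i\to X_{i+1}$ that are affine in a selector $\theta\in\mathbb R^{\bar r}$.

We require a number $\chi\in[\sqrt\sigma,1]$ with the following property. For each $r$, there is a real-linear isometry $U_0:\mathbb C^d\to X_0$ such that the maps $U_{i+1}=Z_i(\mathbf e_r)U_i$ satisfy
$$\chi\|\xi\|\le\|U_i\xi\|\le\|\xi\|\quad(i<\ell),\qquad U_\ell=\chi U_0T_r. \tag{13}$$
Thus one turn around the ring applies the selected template, with a small loss. The *bank matrix* $A_{\rm b}(\theta)$ acts on $\bigoplus_{i<\ell}X_i$ by the maps $\rho_1Z_i(\theta)$, where $\rho_1=\sqrt\rho\,\chi^{-1/\ell}\le\rho^{1/4}$.

**Proposition 1.** Let $n$ be large. For every plant in $\mathcal S_n(\rho,M)$, there are an index $r$ and real matrices $\tilde A,\tilde B,\tilde C$ with
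$$\tilde C\tilde A^i\tilde B=p_{n+1+i}^\top\quad(i\ge0),\qquad\|\tilde A-A_{\rm b}(\mathbf e_r)\|+\|\tilde B\|+\|\tilde C\|\le C_2e^{-c_2n}.$$
The threshold on $n$ and the constants $C_2,c_2>0$ depend only on $\rho$, $M$ and $\ell$.

*Proof.* Let $\mathcal K$ be the $n$-dimensional space of real sequences annihilated by $\prod_j(S-\lambda_jI/\sqrt\rho)$. Since $cp$ is a polynomial of degree at most $n$, the two components $f^y,f^u$ of $(\rho^{-i/2}p_{n+1+i})_{i\ge0}$ lie in $\mathcal K$. Their norms are at most $M\sqrt\kappa\rho^n$.

On $\mathcal K$, the contraction $S^\ell$ has spectral radius at most $\sigma$. Choose $r$ by Lemma 3(i), and let $\Pi$ be the orthogonal projection onto $\mathcal K_r=\ker\psi_r(S^\ell)$. Then
$$\|(I-\Pi)f\|\le\eta_n\|f\|\quad(f\in\mathcal K),\qquad\eta_n=C_1e^{-c_1n}.$$

A sequence $f$ lies in $\mathcal K_r$ exactly when its subsequences $f^{[j]}=(f_{j+i\ell})_{i\ge0}$, $0\le j<\ell$, lie in $\ker\psi_r(S)$. Identify the latter space with $\mathbb C^d$ by Lemma 3(ii), and define on $\mathcal K_r$
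$$V_rf=\big(\chi^{-i/\ell}U_if^{[\ell-1-i]}\big)_{0\le i<\ell}.$$
We have $(Sf)^{[j]}=f^{[j+1]}$ for $j<\ell-1$ and $(Sf)^{[\ell-1]}=T_rf^{[0]}$. Hence (13) gives
$$A_{\rm b}(\mathbf e_r)V_r=\sqrt\rho\,V_rS,\qquad\chi\|f\|\le\|V_rf\|\le\|f\|/\chi.$$

Let $V=V_r\Pi|_{\mathcal K}$. Its smallest singular value is at least $\chi(1-\eta_n)$. Since $\Pi S-S\Pi=S(I-\Pi)-(I-\Pi)S$, the map $W=\sqrt\rho\,VS-A_{\rm b}(\mathbf e_r)V$ has norm at most $2\eta_n/\chi$. Set
$$\tilde A=A_{\rm b}(\mathbf e_r)+WV^\dagger,\qquad\tilde B=\rho^{-n/2}[Vf^y,Vf^u],\qquad\tilde Cx=\rho^{n/2}(V^\dagger x)_0.$$
Then $\tilde AV=\sqrt\rho\,VS$, which gives the identity. The norm bounds follow from the estimates above. ∎

### 5.3 Two Switches

The first ring uses the selector only to open or block coordinates. This structure is compatible with (5).

**Proposition 2.** For $\ell=\lceil e^{71}\kappa/\mathcal L\rceil$, there is a ring of total dimension at most $64n\ell$ with
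$$A_{\rm b}(\theta)=\rho_1\Big(P_0+\sum_{r=1}^{\bar r}\theta_rP_r\Big)Z. \tag{14}$$
Here $Z$ is a contraction and $P_0,\dots,P_{\bar r}$ are orthogonal projections that sum to $I$.

*Proof.* Put $h=F\bar r$. Since $1/(1-\sigma)\le1+2\kappa/\ell$, we have $13\le F\le14+\mathcal L/10$. Also $\kappa/\mathcal L=e^{\mathcal L-1}/\mathcal L\ge e^{\mathcal L/2-1}$. Therefore
$$(2h+2)\bar r\le4F\cdot49^F\le e^{5F}\le\ell. \tag{15}$$

On $\mathbb R^{\bar r+1}$, with basis $\mathbf e_0,\dots,\mathbf e_{\bar r}$, define
$$G(\theta)=\mathrm{diag}(1,\theta_1,\dots,\theta_{\bar r}),\qquad\Omega=\sum_{r\ge1}(\mathbf e_r\mathbf e_0^\top-\mathbf e_0\mathbf e_r^\top),\qquad O=e^{\tau\Omega},\quad\tau=\frac\pi{2h}.$$
At $\theta=\mathbf e_r$, the matrix $G=G(\theta)$ projects onto the plane spanned by $\mathbf e_0$ and $\mathbf e_r$. As $\Omega$ is skew-symmetric with norm $\sqrt{\bar r}$, we have $\|O-I-\tau\Omega\|\le\tau^2\bar r/2$. On this plane, $GOG$ therefore differs from the rotation through $\tau$ by at most $\tau^2\bar r$. Telescoping over $h$ steps gives
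$$\chi_0:=\mathbf e_r^\top(GOG)^h\mathbf e_0\ge1-h\tau^2\bar r=1-\frac{\pi^2}{4F}.$$
By symmetry, $\chi_0$ does not depend on $r$. Moreover, $\chi:=\chi_0^2\ge1-\pi^2/(2F)\ge(1+\sigma)/2\ge\sqrt\sigma$.

On $\mathbb R^{\bar r+1}\otimes\mathbb C^d$, take the following $\ell$ maps in order, each followed by $G(\theta)\otimes I$:

1. $h$ copies of $O^\top\otimes I$;
2. $\ell-2h-1$ copies of $\mathbf e_0\mathbf e_0^\top\otimes I$;
3. $h$ copies of $O\otimes I$;
4. one copy of $\mathrm{diag}(0,T_1,\dots,T_{\bar r})$.

With $U_0\xi=\mathbf e_r\otimes\xi$, we get $U_i\xi=\mathbf v_i\otimes\xi$ for $i<\ell$, where $\|\mathbf v_i\|$ is nonincreasing. The vector $\mathbf v_i$ equals $\chi_0\mathbf e_0$ after the second group of maps, and its $r$-th entry equals $\chi$ after the third. This proves (13).

The target spaces in the second group can be reduced to $\mathbf e_0\otimes\mathbb C^d$. By (15), the total real dimension is then $2d(\ell+(2h+1)\bar r)\le64n\ell$. Letting $P_r$ project onto $\mathbf e_r\otimes\mathbb C^d$ in all layers gives (14). ∎

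The second ring switches without loss and is much shorter.

**Proposition 3.** For $\ell=\lceil11\mathcal L\rceil$, there is a ring of total dimension at most $384n\mathcal L$ with $\|A_{\rm b}(\theta)\|\le\sqrt\rho\max(1,\|\theta\|)$.

*Proof.* Take pairwise anticommuting real symmetric matrices $\gamma_1,\dots,\gamma_{\bar r}$ of size $m_0=2^{\bar r}$ with $\gamma_r^2=I$, for example the Jordan–Wigner matrices. Let every layer be $\mathbb C^d=\mathbb C^{d/m_0}\otimes_{\mathbb R}\mathbb R^{m_0}$. By Lemma 3(ii), $D_r$ acts only on the first factor. Write its entries as $e^{2\pi\mathrm ik/F}$ with $0\le k<F$, and expand each $k$ in binary.

Let $H_{r,j}$ conjugate the coordinates of $\mathbb C^{d/m_0}$ whose $j$-th digit is zero. These real-linear maps are commuting symmetric involutions. Hence $\sum_r\theta_rH_{r,j}\otimes\gamma_r$ is symmetric and its square is $\|\theta\|^2I$. Define
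$$W_j(\theta)=e^{\mathrm i\pi2^j/F}\sum_r\theta_rH_{r,j}\otimes\gamma_r.$$
This map is $\|\theta\|$ times an isometry. The square $W_j(\mathbf e_r)^2$ multiplies a coordinate by $e^{2\pi\mathrm i2^j/F}$ if its $j$-th digit is one, and fixes it otherwise.

Use each $W_j(\theta)$ twice, then identity maps, and finally $T_*$. This gives (13) with $\chi=1$. Since $F\le14\kappa$, the construction needs $2\lceil\log_2F\rceil+1\le11\mathcal L$ layers. The real dimension is $2d\ell\le384n\mathcal L$. ∎

*Discussion:* Hardt, Ma and Recht [14] add cancelled modes to move a characteristic polynomial into a convex set on which gradient descent succeeds. This is the closest earlier use of extra states that we know. The switch in Proposition 2 adapts the quantum Zeno scheme for interaction-free measurement [15]. Anticommuting matrices are a standard tool for comparing a ball with its matrix relaxations [16].

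The logarithm in the threshold is visible in (15). A ring of length $\ell$ needs $e^{O(1+\kappa/\ell)}$ templates, and their switch fits inside the ring when $\ell$ is a large multiple of $\kappa/\mathcal L$.

## 6 Matching Finite-Data Design

In this section, we combine a bank with a least-squares estimate of the first predictor coefficients.

### 6.1 Estimation

**Lemma 4.** For $\varepsilon>0$ and $\delta\in(0,1)$, there are an experiment, an integer $m$ and an estimate $\hat p$ supported on the lags $1,\dots,m$, all independent of $n$, such that every plant in $\mathcal S_n(\rho,M)$ satisfies
$$\sum_{j\ge1}\rho^{-j}\|p_j-\hat p_j\|^2\le\varepsilon^2 \tag{16}$$
with probability at least $\delta$.

*Proof.* Choose $m$ with $M^2\kappa\rho^m\le\varepsilon^2/2$, which bounds the terms with $j>m$. Perform $n_{\rm run}$ runs of length $m+1$ with independent standard normal inputs, and regress $y_m$ on $(\phi_0,\dots,\phi_{m-1})$. By (2), this is an exact Gaussian linear regression.

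The white vector $(\nu_t,u_t)_{t<m}$ is the image of the regressor under a square matrix of norm at most $1+M\kappa$. The regressor covariance therefore satisfies $\Sigma^{-1}\preceq(1+M\kappa)^2I$. By the formula for the mean of an inverse Wishart matrix, the mean squared error is
$$\frac{\mathrm{tr}(\Sigma^{-1})}{n_{\rm run}-2m-1}\le\frac{2m(1+M\kappa)^2}{n_{\rm run}-2m-1}.$$
Make this at most $(1-\delta)\rho^m\varepsilon^2/2$ and apply Markov's inequality. ∎

### 6.2 Closed-Loop Guarantees

For a controller that internally stabilizes the plant, the closed-loop transfer function from $\nu$ to $\phi$ is
$$\Phi=\frac{c\,(a_K,b_K)^\top}{aa_K-bb_K}.$$
Its true stationary cost is $\|\Phi\|_2^2\ge1$.

**Theorem 3.** There is an absolute constant $C_0$ with the following property. Fix $\rho,\delta,\zeta\in(0,1)$, $M>0$ and $\Gamma\ge1$. There are an experiment independent of $n$ and an integer $n_0$ such that, for each $n\ge n_0$, there are two rules, of orders at most
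$$C_0n\kappa/\mathcal L\qquad\text{and}\qquad400n\mathcal L.$$
For every plant in $\mathcal S_n(\rho,M)$, with probability at least $\delta$:

(i) Each ellipsoid has a member that reproduces the input-output law (2) exactly, with noise covariances bounded by $\hat Q$ and $\hat R$. In particular, both rules are valid.

(ii) Every controller that internally stabilizes the plant with $\|\Phi\|_\infty\le\Gamma$ has a multiplier certificate for the first rule and a Lyapunov certificate for the second. Both cost bounds are at most $(1+\zeta)\|\Phi\|_2^2$.

*Proof.* *The model:* The state is $(x^{\rm a},x^{\rm b})$. The first part, $x_t^{\rm a}=(y_t,\phi_{t-1},\dots,\phi_{t-n+1})$, has dimension $2n-1$. It consists of shift registers and the equation $y_{t+1}=\sum_{j=1}^n\tilde p_j^\top\phi_{t+1-j}$, with parameters $\tilde p_j$. The matrix $C$ reads the first coordinate.

The second part is the disconnected bank $x^{\rm b}_{t+1}=A_{\rm b}(\theta)x_t^{\rm b}$. We use Proposition 2 for the first rule and Proposition 3 for the second. This gives the stated orders, since $\kappa\ge\mathcal L\ge1$.

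Add a free matrix $\Delta$ to $[A,B]$, and take $E=I$, $\hat Q=\mathbf e_1\mathbf e_1^\top+n^{-2}I$ and $\hat R=n^{-2}$. Put $\varepsilon_1=\zeta/(20\sqrt\kappa\,\Gamma)$, and obtain $\hat p$ from Lemma 4 with $\varepsilon^2=(1-\rho^{1/4})\varepsilon_1^2/2$. The ellipsoid is
$$\rho^{1/4}\|\theta\|^2+\varepsilon_1^{-2}\sum_{j=1}^n\rho^{-j}\|\tilde p_j-\hat p_j\|^2+n^6\|\Delta\|_F^2\le1. \tag{17}$$
Assume (16) and $n\ge m$. All asymptotic bounds below refer to $n\to\infty$ and are uniform over the plants, data and controllers in question.

*Coverage:* Take $\tilde p_j=p_j$ and $\theta=\mathbf e_r$, with $r$ from Proposition 1. Let $\Delta$ replace the bank matrix by $\tilde A$, feed $\tilde B\phi_{t-n+1}$ into the bank, and add $\tilde Cx_t^{\rm b}$ to $y_{t+1}$. The bank then supplies exactly the terms of (2) with $j>n$.

Hence (2) is reproduced with $w_t=\nu_{t+1}\mathbf e_1$, $v_t=0$ and $x_0=\nu_0\mathbf e_1$. Since $\Delta$ is exponentially small, the left side of (17) is at most $(1+\rho^{1/4})/2+o(1)<1$. This proves (i).

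*Decoupling the certificate:* For the first rule, choose $\Lambda=\mathrm{diag}(\Lambda_{\rm a},\Lambda_{\rm b})$ with
$$\Lambda_{\rm a}=\tfrac\zeta2\mathbf e_1\mathbf e_1^\top+n^{-2}I,\qquad\Lambda_{\rm b}=(1-\rho^{1/8})P_0+\rho^{1/8}(I-P_0).$$
Put $\mathcal W=\mathcal B_{\rm d}\mathcal B_{\rm d}^\top+\mathcal B_{\rm p}\Lambda\mathcal B_{\rm p}^\top$ and $\mathcal O=\sum_i\mathcal C_i^\top\Lambda^{-1}\mathcal C_i$. By Lemma 5(i) in the appendix, it suffices to satisfy
$$\mathcal X\succ\mathcal W,\qquad\hat{\mathcal A}^\top(\mathcal X-\mathcal W)^{-1}\hat{\mathcal A}+\mathcal O\prec\mathcal X^{-1}. \tag{18}$$
The parameters $\Delta$ contribute $n^{-6}\mathrm{tr}(\Lambda^{-1})(\|x\|^2+u^2)$ to the quadratic form $\mathcal O$, and this coefficient is $O(n^{-3})$. The other parameters act within one part of the state. Thus $\hat{\mathcal A}$, $\mathcal W$ and $\mathcal O$ are block diagonal. One block belongs to the bank, and the other to $x^{\rm a}$ together with the controller.

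*The bank block:* Take $\mathcal X_{\rm b}=I$, which exceeds $\mathcal W_{\rm b}=\Lambda_{\rm b}+n^{-2}I$ for large $n$. By (14) and $\rho_1^2\le\rho^{1/2}$, the left side of the second inequality in (18) is
$$\frac{\rho_1^2}{\rho^{1/8}-n^{-2}}Z^\top P_0Z+\frac{\rho_1^2}{\rho^{3/8}}Z^\top(I-P_0)Z+O(n^{-3})I\preceq(\rho^{1/8}+o(1))I\prec I.$$

*The controller block:* By (16), $\sum_j\|\hat p_j-p_j\|\le\varepsilon_1\sqrt\kappa$. Hence $\|(\hat p-p)^\top\Phi\|_\infty\le\zeta/20$. The identity
$$\det(I-z\hat{\mathcal A}_{\rm a})=\frac{aa_K-bb_K}c\big(1-(\hat p-p)^\top\Phi\big)$$
shows that $\hat{\mathcal A}_{\rm a}$ is Schur stable. The nominal closed-loop response is $\hat\Phi=\Phi/(1-(\hat p-p)^\top\Phi)$.

Let $\varphi_0=(Cx,u)^\top$, and let $\varphi_1,\dots,\varphi_{n-1}$ be the contents of the registers. The matrix
$$\mathcal W_{\rm a}=\mathrm{diag}\big((1+\tfrac\zeta2)\mathbf e_1\mathbf e_1^\top+2n^{-2}I,\ n^{-2}LL^\top\big)$$
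describes three inputs, whose responses on the unit circle are as follows.

- The input along $\mathbf e_1$ reaches $\varphi_j$ through $\sqrt{1+\zeta/2}\,z^{j+1}\hat\Phi$.
- A disturbance $w$ on $x^{\rm a}$ gives $\|\varphi_j-z^j\varphi_0\|\le\sqrt n\|w\|$. Moreover, $\varphi_0$ is $\hat\Phi$ times an equation error of size at most $(1+\sqrt n\sum_j\|\hat p_j\|)\|w\|$. After scaling by $\sqrt2/n$, the gain to each $\varphi_j$ is $O(n^{-1/2})$.
- Measurement noise $v$ gives $\varphi_0=((1-\hat p_y)\hat\Phi-(1,0)^\top)v$, where $\hat p_y$ is the first component of $\hat p$. After scaling, the gain is $O(n^{-1})$.

The quadratic form $\mathcal O_{\rm a}$ is at most $\sum_{j=1}^n(2\varepsilon_1^2\rho^j/\zeta+O(n^{-3}))\|\varphi_{j-1}\|^2$. For large $n$, the gain $g$ of Lemma 5(ii) therefore satisfies
$$g^2\le\frac{2\varepsilon_1^2\kappa}\zeta\cdot\frac{2\Gamma^2}{(1-\zeta/20)^2}+o(1)\le\frac\zeta{80}.$$
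That lemma gives a solution of (18) whose cost bound is at most
$$\frac{1+\zeta/2}{(1-\zeta/20)^2(1-\zeta/80)}\|\Phi\|_2^2+o(1)\le(1+\zeta)\|\Phi\|_2^2.$$

*The second rule:* Freeze any $\theta$ allowed by (17). Proposition 3 gives $\|A_{\rm b}(\theta)\|\le\rho^{3/8}$. The preceding argument applies to the remaining parameters, with $P_0=I$ and with $A_{\rm b}(\theta)$ in place of $\rho_1Z$. The resulting $\mathcal X$ does not depend on $\theta$, so it satisfies (6) on the whole ellipsoid. ∎

*Discussion:* Long ARX models are a classical approximation of (2) [17]. Here the bank makes the realization exact, so no separate description of unmodelled dynamics is needed. The first rule supplies the hypotheses of [1, Thm. 1] and [1, Asms. 1 and 2] from finite data. The realization has singular noise covariances, which is harmless because the certificates use only the upper bounds. Its states have no physical meaning, so constraints must be posed on $(y,u)$. Terminal conditions and initial feasibility of the predictive controller remain problem-specific.

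## 7 Case Study: An Easily Controlled Plant

Consider the unstable plant of order $n=40$ given by
$$y_t=2y_{t-1}+u_{t-1}+2^{-40}u_{t-40}+\nu_t.$$
The construction in Lemma 1 with $\bar c=1$ realizes it in $\mathcal S_{40}(0.95,3)$.

*Control:* The controller $u_t=-2u_{t-1}-4y_{t-1}$ gives
$$\Phi=\frac{(1+2z,\,-4z)^\top}{1+2^{-38}z^{41}}.$$
Its cost is approximately $21$, and $\|\Phi\|_\infty<5.01$. By the small-gain argument in Theorem 3, it also stabilizes every plant whose predictor is within $0.19$ of this one in the $\mathcal H_\infty$-norm.

*Certification at the true order:* With $k=38$, we have $\bar\rho=0.9025$, and (11) reads $0.529\ldots>0.430\ldots$. Suppose a rule of order $40$ is valid at level $0.95$ and admits a Lyapunov certificate with probability $1/2$ at this plant. Theorem 2 gives $1/2\le0.15+2^{-41}\sqrt{\mathcal E}$, so $\mathcal E>5\cdot10^{23}$.

*Extra states:* For a given $\rho$, Lemma 2 improves on the constant $600$. Take $\rho=0.999$, $n$ divisible by $25$, $\ell=2000$, $m=10$ and $h=n/25$. For $\varrho$ close to $\rho$ we have $s>490$, and (9) is below $0.15$ whenever $N\le3n$. The proof of Theorem 1 then bounds the probability of a multiplier certificate by
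$$1.2(1-\delta)+\tfrac12M\kappa\rho^{n/5}\sqrt{\mathcal E}.$$
For this class, tripling the model order does not remove the exponential requirement.

## 8 Conclusion

For scalar plants of large order whose Kalman predictor decays at rate $\rho$, the multiplier inequality of D2PC needs $\Theta(n\kappa/\log(e\kappa))$ model states to certify a valid ellipsoid without exponentially much data. Below a constant multiple of this order, every plant requires exponential energy. At a larger constant multiple, data independent of $n$ suffice. A common Lyapunov function needs at most $O(n\log(e\kappa))$ states, and more than $n$ when $\rho>\sqrt3/2$.

The constructions establish orders of growth only: $C_0$ is very large, and so is $n_0$. Practical constants, multivariable plants and the exact order for Lyapunov certificates remain open.

## Appendix A: Auxiliary Lemma

The second part of the following lemma is a standard mixed $\mathcal H_2/\mathcal H_\infty$ estimate, cf. [18]. We include its proof.

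**Lemma 5.** (i) With $\mathcal W$ and $\mathcal O$ defined as in Theorem 3, condition (18) implies (5).

(ii) Let $\hat{\mathcal A}$ be Schur stable, let $\mathcal W,\mathcal O\succeq0$, and suppose
$$g:=\|\mathcal O^{1/2}(I-z\hat{\mathcal A})^{-1}\mathcal W^{1/2}\|_\infty<1.$$
Let $\mathcal X_0=\hat{\mathcal A}\mathcal X_0\hat{\mathcal A}^\top+\mathcal W$. For every $\varepsilon>0$, condition (18) has a solution with $\mathcal X\preceq\mathcal X_0/(1-g^2)+\varepsilon I$.

*Proof.* Condition (18) says that $\mathcal X\succ\mathcal W$ and that $\mathcal X^{1/2}[\hat{\mathcal A}^\top(\mathcal X-\mathcal W)^{-1/2},\ \mathcal O^{1/2}]$ has norm less than one. For $\mathcal X\succ0$, this is equivalent to
$$\|\hat{\mathcal A}^\top\eta+\mathcal O^{1/2}\mu\|_{\mathcal X}^2+\|\eta\|_{\mathcal W}^2<\|\eta\|_{\mathcal X}^2+\|\mu\|^2\qquad\text{for }(\eta,\mu)\ne0. \tag{A1}$$

(i) Every vector $\sum_i\mathcal C_i^\top\mu_i$ equals $\mathcal O^{1/2}\mu$ for some $\mu$ with $\|\mu\|^2\le\sum_i\|\mu_i\|_\Lambda^2$. If $(\eta,\mu)\ne0$, then (A1) gives (5). Otherwise the left side of (5) vanishes and the right side is positive.

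(ii) For small $\tau>0$, put $\mathcal W'=\mathcal W+\tau I$, and let $g'$ and $\mathcal X_0'$ be the corresponding quantities. Then $g'^2<1-\tau$. Define
$$\|\eta_0\|_{\mathcal X}^2=\sup_\mu\sum_{t\ge0}\big(\|\eta_t\|_{\mathcal W'}^2-(1-\tau)\|\mu_t\|^2\big),\qquad\eta_{t+1}=\hat{\mathcal A}^\top\eta_t+\mathcal O^{1/2}\mu_t,$$
where the supremum is over square-summable sequences. The objective is quadratic and uniformly concave in $\mu$, so this defines a matrix $\mathcal X\succeq\mathcal W'$. Splitting $\eta_t$ into its free and forced responses gives
$$\|\eta_0\|_{\mathcal X}^2\le\sup_{s\ge0}\big[(\|\eta_0\|_{\mathcal X_0'}+g's)^2-(1-\tau)s^2\big]=\frac{\|\eta_0\|^2_{\mathcal X_0'}}{1-g'^2/(1-\tau)}.$$
Separating the first time step gives
$$\|\hat{\mathcal A}^\top\eta+\mathcal O^{1/2}\mu\|_{\mathcal X}^2+\|\eta\|_{\mathcal W'}^2\le\|\eta\|_{\mathcal X}^2+(1-\tau)\|\mu\|^2,$$
which implies (A1). Taking $\tau$ small enough gives the claimed bound on $\mathcal X$. ∎
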